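# Short Proofs of the Guarantees for Metric-Based Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the guarantees that Schuurmans and Southey (2002) state for their model selection procedures TRI and ADJ. The idea is to read the penalty factor of ADJ as a Lipschitz constant, which transfers true error from one hypothesis to another. Transferring forward along the model sequence gives the over-fitting bound in one line. Transferring backward reduces the under-fitting bound to the fact that a number cannot be both larger and smaller than 5. This argument also covers a case that the published proof leaves out. The proofs need no additional assumptions and no tool beyond the triangle inequality. As a by-product, we show that the best constant in the under-fitting guarantee, originally 1/3, is $(\sqrt{33}-5)/2$.

**Keywords:** model selection, unlabeled examples, triangle inequality

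## 1. Introduction

A supervised learner that fits increasingly rich hypothesis classes to one labeled sample obtains a sequence of predictors $h_0,h_1,\ldots$ with decreasing training errors. It must then keep one of them. Stopping too early under-fits the data, stopping too late over-fits it, and the training errors alone do not say where to stop.

*Metric-based* model selection makes this choice by measuring, on unlabeled data, how far the predictors are from one another. Schuurmans and Southey (2002) analyze two such procedures, TRI and ADJ, which go back to Schuurmans (1997). Their main theoretical result consists of three propositions: an over-fitting bound for TRI, an over-fitting bound for ADJ, and an under-fitting bound for ADJ.

In this paper we prove all three at full strength, keeping their numbering. The argument for TRI was already short, and we only state it in direct form. The simplification lies in the two results on ADJ, whose published proofs estimate the penalty factor by a quotient and then work through a chain of fractions. We derive both from one linear inequality.

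Section 2 fixes the notation. Sections 3.1 and 3.2 contain the complete proofs. Section 3.3, on which those proofs do not depend, shows how far the bounds can be improved.

## 2. The two metrics of supervised learning

Let $\mathrm P_{XY}$ be the distribution of examples and let $\langle x_1,y_1\rangle,\ldots,\langle x_t,y_t\rangle$ be the labeled sample. Regard a hypothesis $h$ as the function $(x,y)\mapsto h(x)$, and the target $\mathrm P_{Y|X}$ as the function $(x,y)\mapsto y$. Two such functions have a *true* distance and an *empirical* distance

$$
d(f,g)=\varphi\Big(\int err(f,g)\,d\mathrm P_{XY}\Big),\qquad
\hat d(f,g)=\varphi\Big(\frac1t\sum_{i=1}^t err\big(f(x_i,y_i),g(x_i,y_i)\big)\Big).
$$

Squared loss with $\varphi(z)=\sqrt z$ gives $L^2$ distances, and misclassification loss with $\varphi(z)=z$ gives disagreement rates. We use only that $d$ and $\hat d$ are finite pseudometrics. As in the original analysis, the true distances between hypotheses are taken to be known exactly from unlabeled data.

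We abbreviate the true error and the training error of $h_k$ by

$$
e_k=d(h_k,\mathrm P_{Y|X}),\qquad \hat e_k=\hat d(h_k,\mathrm P_{Y|X}).
$$

## 3. Model selection

In the setting of Schuurmans and Southey, $h_k$ minimizes training error over the class $H_k$ of a chain $H_0\subset H_1\subset\cdots$. Consequently

$$
\hat e_0\ge\hat e_1\ge\cdots. \tag{1}
$$

### 3.1. Strategy 1: The triangle test

**Procedure TRI.** Select the last $h_\ell$ such that $d(h_k,h_\ell)\le\hat e_k+\hat e_\ell$ for every $k<\ell$.

Suppose TRI gets as far as a hypothesis $h_m$ whose training error is an underestimate. Then it loses at most a factor of 3 against $h_m$. (The original Propositions 1 and 2 take $h_m$ to be the best hypothesis in the sequence, but any $h_m$ will do.)

**Proposition 1.** *Suppose TRI selects $h_\ell$. If* (i) *$m\le\ell$ and* (ii) *$\hat e_m\le e_m$, then $e_\ell\le3e_m$.*

**Proof:** The case $m=\ell$ is trivial. Otherwise the triangle inequality, the test passed by $h_\ell$, and $\hat e_\ell\le\hat e_m\le e_m$ give

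$$
e_\ell\le e_m+d(h_m,h_\ell)\le e_m+\hat e_m+\hat e_\ell\le3e_m. \qquad\square
$$

### 3.2. Strategy 2: Adjusted training errors

**Procedure ADJ.** Select an $h_\ell$ with the smallest adjusted error $a_\ell$, where¹

$$
a_\ell=\rho_\ell\,\hat e_\ell,\qquad \rho_\ell=\max_{k<\ell}\frac{d(h_k,h_\ell)}{\hat d(h_k,h_\ell)}.
$$

The factor $\rho_\ell$ is a Lipschitz constant: in passing from $\hat d$ to $d$, no distance from $h_\ell$ to a predecessor is stretched by more than $\rho_\ell$. Applying the triangle inequality once in each metric, we get for all $k<\ell$

$$
|e_k-e_\ell|\le d(h_k,h_\ell)\le\rho_\ell\,\hat d(h_k,h_\ell)\le\rho_\ell(\hat e_k+\hat e_\ell). \tag{2}
$$

Read as a bound on the *later* error, (2) is the guarantee against over-fitting.

**Proposition 2.** *Suppose ADJ selects $h_\ell$, with $\hat e_\ell>0$ so that the bound below is defined. If* (i) *$m\le\ell$ and* (ii) *$a_m\le e_m$, then*

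$$
e_\ell\le\Big(2+\frac{\hat e_m}{\hat e_\ell}\Big)e_m. \tag{3}
$$

**Proof:** The case $m=\ell$ is trivial. Otherwise, since $\rho_\ell\hat e_\ell=a_\ell\le a_m\le e_m$, inequality (2) gives $e_\ell\le e_m+(e_m/\hat e_\ell)(\hat e_m+\hat e_\ell)$. □

Read as a bound on the *earlier* error, (2) leads to the guarantee against under-fitting. Suppose a very accurate $h_m$ loses to a predecessor $h_\ell$, and let $h_k$ be the hypothesis responsible for the penalty on $h_m$. To cause so large a penalty, $h_k$ must have a large training error. But then $h_k$ precedes $h_\ell$ too, and (2) shows that it must also have penalized $h_\ell$.

**Proposition 3.** *Assume* (i) *$\hat e_j\le e_j$ for all $j\le m$, and* (ii) *$\hat e_j\le a_j$ for all $j<m$. If*

$$
e_m<\frac13\,\frac{\hat e_j^{\,2}}{e_j}\qquad\text{for all }j<m, \tag{4}
$$

*then $a_m<a_\ell$ for all $\ell<m$. Hence ADJ selects no predecessor of $h_m$.*

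**Proof:** Write $\varepsilon=e_m$. By (4) and (i),

$$
\varepsilon e_j<\hat e_j^{\,2}/3\quad\text{and}\quad\varepsilon<\hat e_j/3\qquad\text{for all }j<m. \tag{5}
$$

Suppose $a_\ell\le a_m$ for some $\ell<m$. Scaling both metrics by a common factor changes nothing, so take $\hat e_\ell=3$. Then $\varepsilon e_\ell<3$ and $\varepsilon<1$ by (5), and $\rho_\ell\ge1$ by (ii).

Let $k<m$ attain the maximum defining $\rho_m$, and put $z=\hat e_k$. Since $\hat e_m\le\varepsilon$, the triangle inequality in each metric gives

$$
3\rho_\ell(z-\varepsilon)\le a_m\,\hat d(h_k,h_m)=\hat e_m\,d(h_k,h_m)\le\varepsilon e_k+\varepsilon^2. \tag{6}
$$

By (5) with $j=k$, the left side exceeds $2z$ and the right side is less than $z^2/3+z/3$. Hence $z>5$.

In particular $\hat e_k>\hat e_\ell$, so $k<\ell$ by (1), and (2) gives $e_k\le e_\ell+\rho_\ell(z+3)$. Inserting this in (6),

$$
3\rho_\ell(z-1)<3+\rho_\ell(z+3)+1\le\rho_\ell(z+7).
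$$

Hence $z<5$, a contradiction. □

The first half of this proof, up to $z>5$, already replaces the whole published argument. That argument fixes the maximizing predecessor $h_k$ and derives $a_m<\hat e_k$. By (1) and (ii) this settles every $\ell\le k$, but it does not address $k<\ell<m$. The last paragraph of our proof supplies that case.

### 3.3. Example: Regression on two points

A very small regression problem shows that the omitted case needs its own argument, and also determines the best constants. Let $X=\{u,v\}$ with $\mathrm P_X(u)=p\in(0,1)$, let every label be $0$, and use squared loss. Suppose all training inputs equal $u$, an event of positive probability.

Write a hypothesis as the pair $(h(u),h(v))$. Then $\hat d$ is the distance between first coordinates, and $d$ tends to the distance between second coordinates as $p\to0$. All limits below are taken as $p\to0$. In each example we put $H_k=\{h_0,\ldots,h_k\}$, and $h_k$ is the unique minimizer of training error in $H_k$.

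*The omitted case.* Take $h_0=(20,100)$, $h_1=(4,4)$ and $h_2=(1,1)$. The assumptions of Proposition 3 hold with $m=2$, and the maximizing predecessor is $h_0$. However, $a_2\to99/19>4=\hat e_1$. So the intermediate inequality $a_m<\hat e_\ell$ of the published proof can fail when $k<\ell<m$. The proposition holds here because $h_0$ also penalizes $h_1$, giving $a_1\to24$.

*The over-fitting bounds.* Take $h_0=(1,1)$, so that $e_0=\hat e_0=a_0=1$, and let $0<s<1$.

- If $h_1=(-s,2+s)$, then $d(h_0,h_1)=1+s$ and TRI selects $h_1$. Since $e_1\to2+s$ and $s$ can be arbitrarily close to 1, the factor 3 cannot be lowered.
- If $h_1=(-s,2+1/s)$, then $a_1<s(1+1/s)/(1+s)=1$ and ADJ selects $h_1$. Since $e_1\to2+1/s$, the bound (3) is attained in the limit.

*The under-fitting bound.* This bound has a little slack. The proof of Proposition 3 removes all of it, at the price of less convenient numbers.

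**Proposition 4.** *Proposition 3 remains true when $1/3$ in* (4) *is replaced by $c=(\sqrt{33}-5)/2\approx0.372$. It is false for every larger constant.*

**Proof:** Note that $c^2+5c=2$ and $c^2+2c<1$. Argue as before, now scaling so that $\hat e_\ell=1$. In place of (5) we have $\varepsilon e_j<c\hat e_j^{\,2}$ and $\varepsilon<c\hat e_j$. In place of (6) we have $\rho_\ell(z-\varepsilon)\le\varepsilon e_k+\varepsilon^2$. Therefore

$$
z<cz^2+\varepsilon+\varepsilon^2.
$$

If $z\le1$, the right side is at most $(2c+c^2)z<z$, which is impossible. So $z>1$ and $k<\ell$. Because $\varepsilon<c$, the convex function $q(w)=cw^2-w+c+c^2$ is positive at $z$. As $q(1)<0=q(2)$, this forces $z>2$. On the other hand, (2) gives $e_k\le e_\ell+\rho_\ell(z+1)$, and so

$$
\rho_\ell(z-c)<c+c\rho_\ell(z+1)+c^2\le\rho_\ell(cz+2c+c^2).
$$

Thus $(1-c)z<3c+c^2=2(1-c)$, or $z<2$, a contradiction.

Now let $c'>c$ and choose $\varepsilon$ with $c<\varepsilon<\min(c',1)$. Take $h_0=(2,4)$, $h_1=(-1,1)$ and $h_2=(\varepsilon,-\varepsilon)$. Since $d(h_0,h_1)=\hat d(h_0,h_1)=3$, we have

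$$
a_0=\hat e_0=2\le e_0\le4,\qquad a_1=\hat e_1=e_1=1,\qquad \hat e_2=e_2=\varepsilon.
$$

So (i) and (ii) hold for $m=2$, and (4) holds with the constant $c'$. Yet

$$
a_2\ge\varepsilon\,\frac{d(h_0,h_2)}{2-\varepsilon}\to\frac{\varepsilon(4+\varepsilon)}{2-\varepsilon}>1,
$$

because $\varepsilon^2+5\varepsilon>2$. For small $p$, ADJ therefore selects $h_1$. □

## 4. Conclusion

The two guarantees for ADJ come from the two directions of inequality (2). Seeing them this way shortens the proof of the over-fitting bound to one substitution. It also gives a short proof of the under-fitting bound that covers every predecessor and extends to the optimal constant.

The closest earlier work is Schuurmans and Southey (2002). The statements of Propositions 1–3 are theirs, and theirs are the simplest earlier proofs known to us. Our proof of Proposition 1 is their argument read forward. The triangle inequalities behind (2) and (6) also occur in their proofs, as bounds on ratios of distances. Our contribution is the linear arrangement of these estimates, the backward use of (2), and the results of Section 3.3.

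Selecting an estimator by pairwise compatibility tests, and analyzing the choice with the triangle inequality, is an older idea familiar from the method of Lepskii (1990). The metric approach is developed further by Bengio and Chapados (2003) and by Schuurmans et al. (2006). Madani, Pennock, and Flake (2004) and Kääriäinen (2005) study other ways of using unlabeled data for model selection. Our proofs invoke no result from any of these papers.

The guarantees remain conditional on assumptions about the sample, and those of Propositions 1 and 2 often fail in the experiments of Schuurmans and Southey (2002, Table 6). Inequality (2) holds without these assumptions, so it may be a useful starting point for bounds that hold with high probability.

## Notes

1. Since $h_0$ has no predecessor, we leave it unadjusted and set $\rho_0=1$. The proofs of Propositions 2 and 3 do not depend on this choice. The original definition of ADJ presupposes nonzero denominators, but the proofs also apply if one reads $0/0$ as $1$ and any other quotient by $0$ as $+\infty$. In both proofs $\rho_\ell$ is then finite, because $\hat e_\ell>0$ and $a_\ell\le a_m<\infty$. The finiteness of $a_m$ follows from (ii) in Proposition 2, and from $\hat d(h_j,h_m)\ge\hat e_j-e_m>0$ for all $j<m$ in Proposition 3.
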